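# Performance guarantees for non-submodular controllability metrics from greedy log-determinant selection in sparse networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case and average energies needed to steer a network are given by the minimum eigenvalue and the trace of the inverse of its controllability Gramian. Neither metric is submodular. We show that in sparse networks both are bounded by running the greedy algorithm on a different metric, the log determinant. Consider a stable, normalized network with $n$ nodes, out-degree at most $\Delta$ and a bounded full-actuation Gramian, whose existing actuators keep it at distance $\delta$ from uncontrollability. After $k$ greedy additions, both energies are at most $(n/\delta)^{O(\Delta n/k)}$. For $2\le\Delta\le k\le n/12$ and $\delta$ below an inverse polynomial in $n$, no selection rule improves this exponent by more than a constant factor in the worst case. For connected bounded-degree graphs with independent symmetric weights and self-weights of bounded density, and a fixed stability margin, no existing actuators are needed. With high probability, the logarithm of the greedy energy is then $O((n/k)\sqrt{\log n}+\log n)$, while every set of $k$ actuators requires $\Omega(n/k)-O(1)$.

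## I. Introduction

In a large dynamical network only a few nodes can receive control inputs, and their placement can change the required input energy by many orders of magnitude. This energy is described by the controllability Gramian. Its log determinant measures the volume of the reachable set and is a submodular function of the actuator set [1], which gives guarantees for greedy selection [1], [2]. A large volume does not exclude directions that are nearly unreachable. Those directions determine the minimum eigenvalue and the trace of the inverse.

Summers and Kamgarpour [3] obtained guarantees for these two non-submodular metrics by bounding their submodularity ratio and curvature and applying [4]. Related guarantees appear in [5]–[7]. The minimum eigenvalue bound of [3] is informative only if every single actuator controls the network. The trace inverse bound involves a squared ratio of extreme Gramian eigenvalues, which is typically tiny. Indeed, $k$ actuators in a well-damped network of $n$ nodes require energy exponential in $n/k$ [8]. Yan et al. [9] argued heuristically and numerically that $e^{n/k}$ is the actual scale. The authors of [3] ask for less conservative guarantees on specific classes of networks, which should tolerate very small eigenvalues and avoid a base set of actuators.

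We give such guarantees for sparse networks. The main step is an inequality between metrics (Proposition 1). Given a robust form of controllability, it bounds the logarithm of the worst-case energy by a multiple of the *square root* of the largest marginal gain of the log determinant. The greedy algorithm drives that gain down, with three consequences.

1. For every stable network of out-degree $\Delta$ with a base set at distance $\delta$ from uncontrollability, the greedy energy exponent is $O(\Delta(n/k)\log(n/\delta))$, up to a stability term (Theorem 1). This is worst-case optimal in the range of Proposition 2.
2. Suppose the degree and the full-actuation Gramian are bounded, and the modes are polynomially separated and conditioned. Then $O(k\log n)$ greedily chosen actuators achieve the optimal energy of $k$ actuators raised to any fixed power above one, up to a polynomial factor (Corollary 1).
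3. Consider any connected bounded-degree graph with random symmetric weights and self-weights and a fixed stability margin. For $k$ up to order $n/\log n$, with high probability, $O(k\sqrt{\log n})$ greedy steps from the empty set match the best $k$ actuators in both metrics (Theorem 2).

The change of objective matters. Greedy maximization of the minimum eigenvalue itself can fail to reduce the exponent at all (Proposition 3).

The closest earlier upper bounds on energy use a partition of the network and actuate all boundary nodes [8], which requires small separators. Localization is used in [10] to design a gradient-based greedy rule. In numerical linear algebra, [11]–[13] bound the least singular value of block Krylov matrices, reaching the scale $e^{-\tilde O(n/k)}$ in [13]. Those results use random starting blocks. Here the inputs are coordinate vectors, chosen after the matrix is known. Our proof adapts the classical link between low Hankel rank and rational functions, due to Prony and Kronecker. The analysis of random weights borrows fractional moments [14], spectral averaging and Minami's estimate [15], [16] from the theory of random operators.

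Section II fixes notation and collects elementary facts. Section III proves the deterministic guarantees. Section IV treats random weights and direct maximization of the minimum eigenvalue. Section V concludes.

## II. Preliminaries

### A. Gramian metrics and the greedy algorithm

Let $V=\{1,\dots,n\}$ with $n\ge3$. For $S\subseteq V$, let $B_S$ have the columns $e_i$, $i\in S$. The system $\dot x=Ax+B_Su$ has Gramian
$$W_S=\int_0^\infty e^{At}B_SB_S^Te^{A^Tt}\,dt=\sum_{i\in S}W_i .$$
The following assumption is in force throughout.

**Assumption 1.** The real matrix $A$ is stable, $\|A\|\le1$, and $\|W_V\|\le1/(2a)$ with $a\in(0,1]$. Each column of $A$ has at most $\Delta$ nonzero off-diagonal entries, where $\Delta\ge1$.

The norm condition is a choice of time unit. For symmetric $A$, the condition on $W_V$ says that $A\preceq-aI$. The letters $C,c$ denote positive absolute constants, and $\|x\|_W^2=x^*Wx$.

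Let $\lambda_n$ denote the smallest eigenvalue, and put $\theta(S)=-\log\lambda_n(W_S)$. Since
$$e^{\theta(S)}\le\mathbf{tr}(W_S^{-1})\le n\,e^{\theta(S)},\tag{1}$$
bounds on $\theta$ cover both non-submodular metrics. For $W_S\succ0$, define
$$\Phi(S)=\log\det W_V-\log\det W_S,\qquad \Gamma(S)=\max_{i\in V}\,[\Phi(S)-\Phi(S\cup\{i\})].$$

**Algorithm 1.** Start from a base set $S_0$. Obtain $S_{j+1}$ by adding to $S_j$ a node $i\notin S_j$ that maximizes $\det W_{S_j\cup\{i\}}$. If $S_j=V$, put $S_{j+1}=V$.

The log determinant is submodular on sets with nonsingular Gramian [1]. Hence $\Gamma(S_j)$ is nonincreasing, and
$$\Phi(S)\le\Phi(O)+|O|\,\Gamma(S).\tag{2}$$

**Lemma 1.** Let $W_S\succ0$, let $i\notin S$, and let $X\in\mathbf R^{n\times m}$ have rank $m$. Then $\det(X^TW_iX)\le e^{\Gamma(S)}\det(X^TW_SX)$.

*Proof.* Let $\nu_1\ge\dots\ge\nu_n\ge0$ be the eigenvalues of $W_S^{-1}W_i$. By interlacing, the ratio of the two determinants is at most $\nu_1\cdots\nu_m\le\prod_j(1+\nu_j)\le e^{\Gamma(S)}$. ∎

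The next lemma uses a standard recursion from the analysis of greedy methods.

**Lemma 2.** Let $W_{S_0}\succ0$ and $P,Q>0$. If $\Phi(S_j)\le P+Q\sqrt{\Gamma(S_j)}$ for all $j$, then $\Gamma(S_k)\le 2P/k+4Q^2/k^2$ for all $k\ge1$.

*Proof.* Put $\varphi_j=\Phi(S_j)-P$ and $m=\lceil k/2\rceil$. If $\varphi_m>0$, then for $j<m$ we have $\varphi_j-\varphi_{j+1}=\Gamma(S_j)\ge\varphi_j^2/Q^2$, so $1/\varphi_{j+1}-1/\varphi_j\ge1/Q^2$. Thus $\varphi_m\le Q^2/m$ in every case. Finally,
$$\tfrac k2\,\Gamma(S_k)\le\sum_{j=m}^k\Gamma(S_j)\le\Phi(S_m)\le P+2Q^2/k.\qquad∎$$

### B. Robust controllability and lower bounds on energy

Write $H=A^T$ and $Z=(I+H)(I-H)^{-1}$. The eigenvalues of $Z$ lie in the open unit disc. The Lyapunov equation for $W_S$ is equivalent to
$$W_S=Z^TW_SZ+2(I-A)^{-1}B_SB_S^T(I-H)^{-1}.\tag{3}$$
Consequently
$$\|Zx\|_{W_S}\le\|x\|_{W_S},\qquad \|x\|_{W_i}^2=2\sum_{t\ge0}\big|e_i^TZ^t(I-H)^{-1}x\big|^2.\tag{4}$$

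**Definition 1.** The *distance to uncontrollability* [17] and the *modal margin* of $S$ are
$$\delta(S)=\min_{z\in\mathbf C,\ \|v\|=1}\big(\|(H-zI)v\|^2+\|B_S^Tv\|^2\big)^{1/2},\qquad \beta(S)=\min_\psi\max_{s\in S}|\psi_s|,$$
where $v\in\mathbf C^n$ and $\psi$ ranges over the unit eigenvectors of $H$.

Both quantities are nondecreasing in $S$. By the Popov–Belevitch–Hautus (PBH) test, each is positive exactly when $W_S\succ0$.

**Definition 2.** For $g\in(0,1]$, the matrix $A$ is *$g$-separated* if its eigenvalues are simple, their mutual distances are at least $g$, and its spectral projectors have norm at most $1/g$.

The first bound below is of the type proved in [8].

**Lemma 3.** If $|S|\le k$, then
$$\theta(S)\ge a(n/k-1)+\log(2a),\qquad \theta(S)\ge2\log(1/\beta(S))+\log(2a/k).$$

*Proof.* By (3), $W_V-Z^TW_VZ\succeq I/2\succeq aW_V$. Let $m=\lceil n/k\rceil-1$. Since $mk<n$, some unit vector $x$ annihilates the terms $t<m$ of (4) for all $i\in S$. Then
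$$\|x\|_{W_S}^2=\|Z^mx\|^2_{W_S}\le\|Z^mx\|^2_{W_V}\le(1-a)^m/(2a).$$
For the second bound, a unit eigenvector $\psi$ satisfies $\|\psi\|_{W_S}^2=\|B_S^T\psi\|^2\|\psi\|_{W_V}^2$. Take the one that attains $\beta(S)$. ∎

## III. Performance guarantees for sparse networks

### A. Marginal gains bound the minimum eigenvalue

Fix $S$ with $W_S\succ0$, and abbreviate $\theta=\theta(S)$ and $\Gamma=\Gamma(S)$. Let $x$ be a real unit eigenvector for $\lambda_n(W_S)$, and put
$$y=(I-H)^{-1}x,\qquad L(w)=(w-1)I-(w+1)H,\qquad u(w)=L(w)^{-1}x=(wI-Z)^{-1}y.$$
Note that $\|y\|\ge1/2$.

If $\Gamma$ is small, every coordinate of $u$ is close to a rational function of low degree outside the unit disc. Sparsity then forces these rational functions to nearly satisfy the network equations inside the disc, where the spectrum lies.

**Lemma 4.** Let $r\ge0$ be an integer, let $\rho\in(0,1]$, and put
$$\eta=\exp\Big(-\frac\theta2+\frac{\Gamma}{2(r+1)}\Big),\qquad \kappa=6n\,\eta\,(8/\rho)^{(\Delta+1)r}.$$
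There is a vector $R$ of rational functions, with $R_s\equiv0$ for $s\in S$, whose poles lie in a set $\mathcal P$ of at most $n^2$ points. Whenever $\operatorname{dist}(w,\mathcal P)\ge\rho$, it satisfies
$$\|R(w)-u(w)\|\le\kappa/6\quad\text{if }3/2\le|w|\le2,\tag{5}$$
$$\|L(w)R(w)-x\|\le\kappa\quad\text{if }|w|\le2.\tag{6}$$

*Proof.* Call a polynomial *normalized* if the absolute values of its coefficients sum to one. We first find, for each node $i$, a normalized $p_i$ of degree at most $\min(r,n)$ with
$$\|p_i(Z)x\|_{W_i}\le\eta.\tag{7}$$
For $i\in S$, take $p_i=1$. For $i\notin S$, consider $X=[x,Zx,\dots,Z^rx]$. If its columns are dependent, take a relation of least degree. Otherwise $r<n$, and by Lemma 1 the smallest generalized eigenvalue of the pair $(X^TW_iX,\,X^TW_SX)$ is at most $e^{\Gamma/(r+1)}$. Its eigenvector gives a normalized $p_i$ with
$$\|p_i(Z)x\|_{W_i}^2\le e^{\Gamma/(r+1)}\|p_i(Z)x\|^2_{W_S}.$$
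By (4) and the triangle inequality, $\|p_i(Z)x\|_{W_S}\le e^{-\theta/2}$. This proves (7).

Define the polynomials
$$q_i(w)=e_i^T\big(p_i(w)I-p_i(Z)\big)(wI-Z)^{-1}y,$$
and let $R_i=q_i/p_i$. Then $R_s\equiv0$ for $s\in S$. For $|w|\ge3/2$, the Cauchy–Schwarz inequality, (4) and (7) give
$$|p_i(w)u_i(w)-q_i(w)|=\Big|\sum_{t\ge0}w^{-t-1}e_i^TZ^tp_i(Z)y\Big|\le\eta.\tag{8}$$

Let $\mathcal P$ be the set of roots of all the $p_i$. If $p_i=b\prod_j(w-z_j)$, normalization gives $1\le|b|\prod_j(1+|z_j|)$. For $|w|\le2$ we have $1+|z_j|\le3+|w-z_j|$. Therefore
$$|p_i(w)|\ge(\rho/4)^r\quad\text{if }|w|\le2\text{ and }\operatorname{dist}(w,\mathcal P)\ge\rho.\tag{9}$$
Together, (8) and (9) prove (5).

Row $i$ of $L(w)$ is supported on a fixed set $N_i$ of at most $\Delta+1$ indices. Let $F_i=\prod_{j\in N_i}p_j$. Then $h_i=F_i\cdot(LR-x)_i$ is a polynomial. Since $Lu=x$, on the circle $|w|=2$ we have
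$$h_i=\sum_{j\in N_i}L_{ij}\,\frac{F_i}{p_j}\,(q_j-p_ju_j).$$
On that circle $\|L\|\le6$ and $|p_j|\le2^r$, so (8) gives $|h_i|\le6\sqrt n\,2^{\Delta r}\eta$. By the maximum principle, this bound holds for all $|w|\le2$. Dividing by $F_i$ and using (9) proves (6). ∎

**Proposition 1.** Let $W_S\succ0$.

(a) If $\delta(S)\ge\delta$ with $\delta\in(0,1]$, and $\Lambda=\log(256n^3/\delta)$, then
$$\theta(S)\le2\Lambda+4\sqrt{\Delta\Lambda\,\Gamma(S)}.$$

(b) If $A$ is $g$-separated and $\Lambda=\log(256n^3/g)$, then
$$\theta(S)\le2\log(1/\beta(S))+2\Lambda+4\sqrt{\Delta\Lambda\,\Gamma(S)}.$$

*Proof.* (a) Take $\rho=\delta/(32n^2)$ in Lemma 4. We claim that $\kappa>1$ for every $r$. Suppose instead that $\kappa\le1$.

If $v$ vanishes on $S$, then $\|L(w)v\|\ge(\delta/2)\|v\|$ for every $w$. For $|w+1|\ge1/2$ this follows from Definition 1. For $|w+1|<1/2$ it follows from $\|H\|\le1$. Applying this to $v=R(w)$ and using (6), we get
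$$\|R(w)\|\le4/\delta\quad\text{if }|w|\le2\text{ and }\operatorname{dist}(w,\mathcal P)\ge\rho.$$

Since $2\rho n^2<1/2$, some circle about the origin with radius in $[3/2,2]$ stays at distance more than $\rho$ from $\mathcal P$. On it, $\frac1{2\pi\mathrm i}\oint u\,dw=y$. By (5),
$$\Big\|\frac1{2\pi\mathrm i}\oint R\,dw\Big\|\ge\frac12-\frac13=\frac16 .$$
Now deform the contour to the boundary of the union of the discs of radius $\rho$ about the enclosed points of $\mathcal P$. This boundary has length at most $2\pi\rho n^2$. The same integral therefore has norm at most $4\rho n^2/\delta=1/8$, a contradiction.

Taking logarithms in $\kappa>1$ and using $\Delta+1\le2\Delta$ gives
$$\theta\le2\Lambda+\frac\Gamma{r+1}+4\Delta\Lambda r.\tag{10}$$
Choose $r=\lfloor\sqrt{\Gamma/(4\Delta\Lambda)}\rfloor$.

(b) Take $\rho=g/(32n^2)$. Let $H$ have eigenvalues $\mu_j$ and spectral projectors $\Pi_j$. We have $1\le|1-\mu_j|\le2$, so the eigenvalues $\zeta_j=(1+\mu_j)/(1-\mu_j)$ of $Z$ are at least $g/2$ apart. Some $j$ has $\|\Pi_jy\|\ge1/(2n)$. Since $\Pi_jy$ is an eigenvector, some $s\in S$ has $|(\Pi_jy)_s|\ge\beta(S)/(2n)$.

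Since $2\rho n^2<g/8$, some circle about $\zeta_j$ with radius in $[g/8,g/4]$ stays at distance at least $\rho$ from $\mathcal P$. On it,
$$\|L(w)^{-1}\|\le\sum_l\frac{\|\Pi_l\|}{|1-\mu_l|\,|w-\zeta_l|}\le\frac{8n}{g^2}.$$
We have $R-u=L^{-1}(LR-x)$ and $R_s\equiv0$, so (6) gives $|u_s|\le8n\kappa/g^2$ on the circle. The residue of $u_s$ at $\zeta_j$ is $(\Pi_jy)_s$. Hence $\beta(S)/(2n)\le2n\kappa/g$. Taking logarithms gives (10) with the extra term $2\log(1/\beta(S))$, and the same choice of $r$ finishes the proof. ∎

**Remark:** The square root is the correct order. The argument of Lemma 3 bounds the $(m+1)$st largest eigenvalue of $W_i$ by $(1-a)^m/(2a)$. Summing over $m$ gives $\Gamma(S)\le C\,(1+\theta(S)+\log(1/a))^2/a$.

### B. The greedy guarantee and its sharpness

**Theorem 1.** Let $S_0$ satisfy the hypotheses of Proposition 1(a) or 1(b), with the corresponding $\Lambda$. Put $\theta_0=2\Lambda+\log(1/a)$ in case (a), and add $2\log(1/\beta(S_0))$ to this in case (b). Then for every $k\ge1$, Algorithm 1 satisfies
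$$\theta(S_k)\le\Big(\sqrt{\theta_0}+6\sqrt{\Delta\Lambda n/k}\Big)^2.$$
In particular, if $\delta(S_0)\ge\delta$ with $\delta\in(0,1]$, then for $1\le k\le n$,
$$\lambda_n(W_{S_k})\ge a^2\Big(\frac{\delta}{256n^3}\Big)^{76\Delta n/k}.\tag{11}$$

*Proof.* By monotonicity, Proposition 1 applies to every $S_j$ with the margins of $S_0$. Hence
$$\Phi(S_j)\le n\big(\theta(S_j)+\log(1/a)\big)\le n\theta_0+4n\sqrt{\Delta\Lambda\,\Gamma(S_j)}.$$
Put $t=\Delta\Lambda n/k$. Lemma 2 gives $\Delta\Lambda\,\Gamma(S_k)\le2\theta_0t+64t^2$. A second use of Proposition 1 yields
$$\theta(S_k)\le\theta_0+4\sqrt{2\theta_0t}+32t\le(\sqrt{\theta_0}+6\sqrt t)^2.$$
In case (a) with $k\le n$, this is at most $2\theta_0+72t\le2\log(1/a)+76t$. ∎

The bound (11) requires no symmetry, diagonalizability or randomness. Its exponent is optimal among all selection rules, in the following sense.

**Proposition 2.** Let $2\le\Delta\le k\le n/12$ and $0<\delta\le cn^{-8}$. There is a network with $a=1/4$ and a base set with $\delta(S_0)\ge\delta$ such that
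$$\lambda_n(W_{S_0\cup O})\le\delta^{\Delta n/(32k)}\quad\text{whenever }|O|\le k.$$

*Proof.* Take $\lceil2k/\Delta\rceil$ hubs. Each hub has directed edges of weight $1/(2\Delta)$ to one end of each of $\Delta$ paths of its own. Every path has $q=\lfloor n/(4k)\rfloor$ nodes. The $j$th path of a hub has self-weights $j/(4\Delta)$ and symmetric edge weights $1/(20\Delta)$. This uses at most $n$ nodes, and we leave the rest isolated. The weight matrix $M$ has $\|M\|\le1$. Let $S_0$ consist of the hubs and the isolated nodes, and put $A=-I/2+\varepsilon M$ with $\varepsilon=\sqrt\delta\le1/4$.

We first bound $\delta(S_0)$, for which it suffices to consider one hub. Let $J$ be the symmetric matrix of its paths and $b$ its vector of outgoing weights. The eigenvalues of $J$ are
$$\frac j{4\Delta}+\frac1{10\Delta}\cos\frac{\pi l}{q+1},\qquad 1\le j\le\Delta,\quad 1\le l\le q,$$
with the usual sine eigenvectors. So for some $\gamma\ge cn^{-2}$, the eigenvalues are $\gamma$ apart and $|b^T\psi|\ge\gamma$ for every unit eigenvector $\psi$.

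Suppose a unit vector $v=(v_{\rm hub},v')$ has $|v_{\rm hub}|\le\tau$ and $\|(M^T-zI)v\|\le\tau\le1$. Then $|z|\le2$ and $|b^Tv'|\le3\tau$, while $v'$ is within $2\tau/\gamma$ of a multiple of an eigenvector of $J$. These facts force $\tau\ge c\gamma^2$. Hence $\delta(S_0)\ge c\,\varepsilon n^{-4}$, which is at least $\delta$ if the constant in the statement is small enough.

Now let $|O|\le k$. Some hub has at least $\Delta/2$ paths that miss $O$. These contain $N\ge\Delta n/(16k)$ nodes, which no actuator but the hub can reach. Choose a unit vector $x$ supported on them with $x^TM^je_{\rm hub}=0$ for $0\le j<N$. This is possible because the condition for $j=0$ is automatic. Then
$$|x^Te^{At}e_{\rm hub}|\le e^{-t/2}\sum_{j\ge N}\frac{(\varepsilon t)^j}{j!}\le(4\varepsilon)^Ne^{-t/4}.$$
Thus $\lambda_n(W_{S_0\cup O})\le2(16\delta)^N\le\delta^{N/2}$. ∎

### C. Comparison with the optimal actuator set

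For separated networks we can construct the base set and compare with the optimum of the given instance. The construction uses the covering view of controllability from [18]. Let $\theta_k^*=\min_{|O|\le k}\theta(O)$.

**Corollary 1.** Let $A$ be $g$-separated, $\Lambda=\log(256n^3/g)$ and $\nu\in(0,1]$. Let $k\le n$ satisfy $\theta_k^*<\infty$. Given the eigenvectors of $H$, greedy set cover followed by Algorithm 1 finds, in polynomially many arithmetic operations, a set $S$ with
$$|S|\le k(1+\log n)+\Big\lceil\frac{324\,\Delta\Lambda k}{a\nu^2}\Big\rceil,\qquad \theta(S)\le(1+\nu)\big(\theta_k^*+3\Lambda+2\log(1/a)\big).$$

*Proof.* Say that node $i$ covers the unit eigenvector $\psi$ at level $\tau$ if $|\psi_i|\ge\tau$. Among the at most $n^2$ positive levels $|\psi_i|$, take the largest at which greedy set cover returns a cover $S_0$ with at most $k(1+\log n)$ nodes. If $O$ is optimal, the level $\beta(O)$ qualifies, because greedy set cover is within a factor $1+\log n$ of the minimum [19]. So $\beta(S_0)\ge\beta(O)$.

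Put $\theta_1=\theta_k^*+3\Lambda+2\log(1/a)$. Lemma 3 gives $\theta_0\le\theta_1$ and $an/k\le\theta_1$. After $\lceil324\Delta\Lambda k/(a\nu^2)\rceil$ steps, Theorem 1 gives $\theta(S)\le(1+\nu/3)^2\theta_1\le(1+\nu)\theta_1$. ∎

## IV. Case Studies

### A. Networks with random weights

The experiments in [3] place random weights on a graph and shift the matrix to make it stable. We analyze a symmetric version of that model with random self-weights.

Fix any connected undirected graph on $V$ with maximum degree at most $\Delta$. Let $M$ be symmetric and supported on the diagonal and the edges. Its diagonal entries and edge weights are independent, with densities bounded by $K\ge1$. Let $A=M-\mu I$, where $\mu$ may depend on $M$. We assume that, almost surely, $\|M\|\le1$ and $-I\preceq A\preceq-aI$. Put $\ell=\log(8\Delta K/a)$.

**Theorem 2.** With probability at least $1-C/n$, Algorithm 1 started from $S_0=\emptyset$ satisfies, for all $1\le k\le n$,
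$$a\Big(\frac nk-1\Big)+\log(2a)\ \le\ \theta_k^*\ \le\ \theta(S_k)\ \le\ \frac{C\Delta^{3/2}\ell^2}{a}\Big(\frac nk\sqrt{\log n}+\log n\Big).$$
Consequently there are $c',C'>0$, depending only on $\Delta,K,a$, with the following property on the same event. For every $k\le c'n/\log n$, the greedy set after $\lceil C'k\sqrt{\log n}\rceil$ steps is at least as good as every set of $k$ actuators in both $\lambda_n(W_S)$ and $-\mathbf{tr}(W_S^{-1})$.

To apply Proposition 1(b), we need bounds on $\Gamma(S_k)$, on $\beta(S_k)$ and on the eigenvalue gaps. We use two published facts about a fixed real symmetric matrix plus an independent random diagonal with densities at most $K$. We apply both conditionally on the edge weights.

- *Minami's estimate* [15], [16, (1.3)]. An interval $I$ contains at least two eigenvalues, counted with multiplicity, with probability at most $(\pi Kn|I|)^2/2$. In particular, the spectrum is almost surely simple.
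- *Spectral averaging* [16, (2.2)]. Let $(\lambda_\psi,\psi)$ be the normalized eigenpairs. If the Borel function $\varphi\ge0$ does not depend on the $i$th diagonal entry, then the expectation of $\sum_\psi\psi_i^2\varphi(\lambda_\psi)$ over that entry is at most $K\int\varphi$.

We also need two elementary inequalities. First, a real random variable $\xi$ with density at most $K$ satisfies
$$\mathbb E\,|\xi-z|^{-1/2}\le\sqrt{8K}\quad\text{for all }z\in\mathbf C.\tag{12}$$
Second, for every integer $m\ge1$,
$$\sum_{t<m}A^te_ie_i^TA^t\preceq m\,(I-A)^mW_i(I-A)^m.\tag{13}$$
To see (13), substitute $z=\frac{(1+z)-(1-z)}2$ and $1=\frac{(1+z)+(1-z)}2$ in $z^t\cdot1^{m-1-t}$. This expresses $z^t$ through the polynomials $(1+z)^j(1-z)^{m-1-j}$, $j<m$, with coefficients of total absolute value at most one. By (4), each summand on the left of (13) is then at most $(I-A)^mW_i(I-A)^m$.

**Lemma 5.** Let $p$ be a nonzero integer polynomial in the independent entries of $M$. Suppose it has total degree at most $N$ and degree at most $D\ge1$ in each variable. Then
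$$\Pr\big(|p|\le(8K)^{-N}e^{-2Dt}\big)\le e^{-t}.$$

*Proof.* Factor $p$ in one variable as $p_1\prod_{j\le m}(\xi-z_j)$ with $m\le D$. The leading coefficient $p_1$ is a nonzero integer polynomial in the other variables, of total degree at most $N-m$. Hölder's inequality and (12) give
$$\mathbb E_\xi|p|^{-1/(2D)}\le(8K)^{m/(2D)}|p_1|^{-1/(2D)}.$$
By induction, $\mathbb E|p|^{-1/(2D)}\le(8K)^{N/(2D)}$. Apply Markov's inequality. ∎

**Lemma 6.** With probability at least $1-ne^{-n}$, we have $W_{S_1}\succ0$ and $\Gamma(S_k)\le C\ell\Delta(n/k)^2$ for all $1\le k\le n$.

*Proof.* Fix $1\le m\le n$ and put $b=\Delta m$. From a rooted spanning tree, repeatedly remove a minimal descendant subtree with at least $m$ nodes. Together with any remainder, this partitions $V$ into at most $2n/m$ subtrees of size at most $b$. For $m=n$ there is a single piece.

Let $O_m$ contain one node $o$ from each piece $T_o$. Let $\mathcal K$ be the $n\times n$ matrix with columns $M^te_o$ for $o\in O_m$ and $0\le t<|T_o|$. Then $\det\mathcal K$ is an integer polynomial of total degree at most $nb$.

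This polynomial is nonzero. Choose distinct diagonal entries, give the tree edges inside the pieces a small weight $\tau$, and set all other weights to zero. In the piece $T_o$, the eigenvector near $e_j$ has $o$th entry asymptotic to a nonzero multiple of $\tau^d$, where $d$ is the length of the unique tree path from $j$ to $o$. By the PBH test each piece is controllable from $o$, so $\det\mathcal K\ne0$.

Its degree in each variable is at most $2b$. Indeed, $\mathcal K$ is a submatrix of $(I-J\otimes M)^{-1}$, where $J$ is the $b\times b$ nilpotent shift. Since $\det(I-J\otimes M)=1$, Jacobi's identity shows that $\pm\det\mathcal K$ is a minor of $I-J\otimes M$. Each variable occupies at most $2b$ entries of that matrix.

By Lemma 5 and a union bound over $m$, we may assume that $|\det\mathcal K|\ge(8K)^{-nb}e^{-4bn}$ for every $m$. Replacing $M$ by $A$ changes $\mathcal K$ by unit triangular column operations. So (13) gives $(\det\mathcal K)^2\le b^n4^{bn}\det W_{O_m}$, and hence $\Phi(O_m)\le C\ell\Delta nm$.

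Since $S_1$ is the best singleton, $\Phi(S_1)\le\Phi(O_n)\le C\ell\Delta n^2$. Using (2) for $m\le n$ and this bound for $m>n$, we obtain
$$\Phi(S_j)\le C\ell\Delta nm+\frac{2n}m\,\Gamma(S_j)\quad\text{for all }j,m\ge1.$$
The choice $m=1+\lfloor\sqrt{\Gamma(S_j)/(\ell\Delta)}\rfloor$ gives $\Phi(S_j)\le C\ell\Delta n+Cn\sqrt{\ell\Delta\,\Gamma(S_j)}$. Lemma 2 with base set $S_1$ proves the claim for $k\ge2$. For $k=1$, use $\Gamma\le\Phi$. ∎

Let $d(S)=\max_i\operatorname{dist}(i,S)$, with distance measured in the graph. The next two lemmas hold for all $S$ simultaneously. This is needed because the greedy sets depend on the weights.

**Lemma 7.** With probability at least $1-1/n$, every $S$ with $W_S\succ0$ satisfies
$$d(S)\le\frac Ca\Big(\sqrt{\ell\,\Gamma(S)}+\ell+\log n\Big).$$

*Proof.* If $t=\operatorname{dist}(i,j)$, then $(A^t)_{ij}=(M^t)_{ij}$ is the sum of the weight products over shortest paths. By Lemma 5 with $D=1$, we may assume that $|(A^t)_{ij}|\ge(8K)^{-t}n^{-6}$ for all such pairs.

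Let $d=d(S)$, and let $i=v_0,\dots,v_d$ be a shortest path to $S$ from a farthest node. For an integer $1\le m\le d/4$, put
$$X=(I-A)^m[e_{v_0},\dots,e_{v_{m-1}}].$$
The matrix $[(A^t)_{iv_s}]_{t,s<m}$ is triangular, and its diagonal entries were just bounded below. So (13) gives
$$\log\det(X^TW_iX)\ge-Cm(\ell m+\log n).$$

Each column $\xi$ of $X$ has norm at most $2^m$ and is supported at distance at least $d/2$ from $S$. Expand $e^{At}=e^{-t}e^{t(I+A)}$ and use $\|I+A\|\le1-a$ to get
$$\|B_S^Te^{At}\xi\|\le2^me^{-t}\sum_{j\ge d/2}\frac{(t(1-a))^j}{j!}\le2^m(1+a/2)^{-d/2}e^{-at/2}.$$
Thus $\|\xi\|_{W_S}^2\le4^me^{-ad/3}/a$. Hadamard's inequality and Lemma 1 now give
$$\Gamma(S)\ge m\big(ad/3-C(\ell m+\log n)\big).$$
Hence $d\le(C/a)(\Gamma(S)/m+\ell m+\log n)$. This also holds trivially when $m>d/4$. Take $m=1+\lfloor\sqrt{\Gamma(S)/\ell}\rfloor$. ∎

**Lemma 8.** With probability at least $1-1/n$, every nonempty $S$ satisfies
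$$\log(1/\beta(S))\le C\big(\Delta\ell\,d(S)+\ell+\log n\big).$$

*Proof.* Fix $i\ne j$, a shortest path $i=v_0,\dots,v_d=j$ with node set $U$, and $\lambda\in[-1,1]$. For $T\subseteq V$, let $D_T$ be the determinant of $M-\lambda I$ with the rows and columns in $T$ deleted. An empty determinant equals one. Let $F$ be the determinant with row $i$ and column $j$ deleted.

The weight of $v_0v_1$ occupies one entry of the matrix defining $F$. Up to sign, its coefficient is the corresponding determinant for the path $v_1,\dots,v_d$ in the graph without $v_0$. After $d$ such steps the coefficient is $\pm D_U$. Repeated use of (12) gives
$$\mathbb E\,|D_U/F|^{1/2}\le(8K)^{d/2}.\tag{14}$$

Let $U'=U\setminus\{i\}$, and let $N$ be the set of neighbors of $U'$ outside $U$, so that $|N|\le\Delta d$. Delete the rows and columns in $U$ from $M-\lambda I$, invert, and let $G$ be the symmetric block indexed by $N$. The Schur complement formula gives
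$$D_{\{i\}}/D_U=\det\big((M-\lambda I)_{U'U'}-M_{U'N}\,G\,M_{NU'}\big).$$
The $t$th singular value of this $d\times d$ matrix is at most $2+\sigma_t(G)\le3(1+\sigma_t(G)^2)^{1/2}$, where $\sigma_t(G)=0$ for $t>|N|$. Expanding in principal minors and using Jacobi's identity,
$$|D_{\{i\}}/D_U|\le3^d\,|\det(I+\mathrm iG)|\le3^d\sum_{T\subseteq N}|D_{U\cup T}/D_U|.$$
The polynomial $D_U$ is affine in each diagonal entry, and $D_{U\cup T}$ is the coefficient of $\prod_{l\in T}M_{ll}$. So (12) gives $\mathbb E|D_{U\cup T}/D_U|^{1/2}\le(8K)^{|T|/2}$, and therefore
$$\mathbb E\,|D_{\{i\}}/D_U|^{1/2}\le3^{d/2}\big(1+\sqrt{8K}\big)^{\Delta d}.$$
With (14) and the Cauchy–Schwarz inequality, this yields $\mathbb E|D_{\{i\}}/F|^{1/4}\le e^{C\Delta\ell d}$.

At a simple eigenvalue with unit eigenvector $\psi$, the adjugate of $M-\lambda I$ is a nonzero multiple of $\psi\psi^T$. So $|D_{\{i\}}/F|=|\psi_i/\psi_j|$ there, provided $\psi_i\neq0$. Neither $D_{\{i\}}$ nor $F$ involves $M_{ii}$, and spectral averaging gives
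$$\mathbb E\sum_{\psi:\,\psi_i\ne0}\psi_i^2\,|\psi_i/\psi_j|^{1/4}\le2Ke^{C\Delta\ell d}.$$
With probability at least $1-1/n$, no pair $(i,j)$ exceeds this bound by more than a factor $n^3$. Given $\psi$ and $S$, choose $i$ with $\psi_i^2\ge1/n$, and let $j$ be a nearest node of $S$. If $j=i$ we are done. Otherwise $|\psi_i/\psi_j|^{1/4}\le2Kn^4e^{C\Delta\ell d(S)}$, which proves the claim. ∎

*Proof of Theorem 2.* The lower bound is Lemma 3. For the upper bound, put $g=K^{-2}n^{-3}$. There are at most $3/g$ intervals of length $2g$ such that any two points of $[-1,1]$ within distance $g$ lie in one of them. By Minami's estimate, $A$ is $g$-separated with probability at least $1-60/n$. The corresponding $\Lambda$ is at most $C\ell\log n$.

Intersect this event with those of Lemmas 6–8. Proposition 1(b) and Lemmas 7 and 8 give
$$\theta(S_k)\le\frac{C\Delta\ell}a\Big(\sqrt{\ell\,\Gamma(S_k)}+\ell+\log n\Big)+C\sqrt{\Delta\ell\,\Gamma(S_k)\log n}.$$
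Substituting Lemma 6 proves the upper bound. The final assertion follows by comparing the two bounds and using (1). ∎

**Remark:** Symmetric standard normal weights and self-weights, shifted to a fixed stability margin, fit this model after truncation at $3\sqrt{\log n}$ and a change of time unit. Then $K$ and $1/a$ are $O(\Delta\sqrt{\log n})$. So $\theta(S_k)\le(n/k)(\log n)^{O(1)}$ with high probability on meshes, and on connected Erdős–Rényi graphs with edge probability $O(\log n/n)$. The bound is much weaker for Barabási–Albert graphs, whose hubs have polynomial degree.

### B. Greedy maximization of the minimum eigenvalue itself

Theorem 1 fails if Algorithm 1 maximizes $\lambda_n$ in place of the determinant, however ties are broken.

**Proposition 3.** For every $N\ge2$ there are networks with $n=6N+2$, $\Delta=2$ and $a=1/4$, depending on a parameter $\varepsilon\to0$, with the following properties. The base set has $\delta(S_0)\ge c_N\varepsilon$ for some $c_N>0$. After any $k\le2N$ steps, greedy maximization of $\lambda_n$ has $\lambda_n=O_N(\varepsilon^{2N})$.

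On these networks, (11) gives $\lambda_n\ge\varepsilon^{O(n/k)}$ for Algorithm 1.

*Proof.* Take two directed chains $p_1\to\dots\to p_N$ and $q_1\to\dots\to q_N$ with unit weights. A *relay* $s$ of weight $b_s$ and sign $\sigma_s=\pm1$ has an edge of weight $b_s$ to $p_1$ and an edge of weight $\sigma_sb_s$ to $q_1$. The base set contains a positive relay of weight $1/\sqrt2$ and a negative relay of weight one. There are $N$ further relays of each sign, all of weight one. Each of these is fed through a unit edge by a base node of its own.

Let $M$ be the weight matrix and $A=-I/2+\varepsilon M$. The matrix $M$ is nilpotent and $[M,B_{S_0}]$ has rank $n$. So $(M,B_{S_0})$ is controllable and $\delta(S_0)\ge c_N\varepsilon$.

For a relay $s$, we have $\|x\|_{W_s}^2=\int_0^\infty e^{-t}\pi_s(t)^2dt$, where
$$\pi_s(t)=x_s+b_s\sum_{j=1}^N(x_{p_j}+\sigma_sx_{q_j})\frac{(\varepsilon t)^j}{j!}.$$
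In this norm, $t^N/N!$ has distance one from the polynomials of lower degree, and the residual is the $N$th Laguerre polynomial up to sign. Let $S$ consist of $S_0$ and some relays, and let $m_\pm$ be the sum of $b_s^2$ over its relays of each sign. Then
$$\|x\|_{W_S}^2\ge\varepsilon^{2N}\big[m_+(x_{p_N}+x_{q_N})^2+m_-(x_{p_N}-x_{q_N})^2\big].\tag{15}$$

If $x$ is a unit vector with $\|x\|^2_{W_S}=O(\varepsilon^{2N})$, the base actuators force all coordinates other than $x_{p_N},x_{q_N}$ to be $O(\varepsilon)$. Conversely, given those two coordinates, we can choose the others to be $O(\varepsilon)$, and zero at the feeding nodes, so that every $\pi_s$ is a multiple of the Laguerre polynomial. Then (15) is an equality up to $O(\varepsilon^{2N+2})$. Hence
$$\lambda_n(W_S)=\big(2\min(m_+,m_-)+o(1)\big)\varepsilon^{2N}.$$

The test vector with $x_{p_N}=0$ vanishes on the whole first chain, and similarly for the second. So adding any chain node gives $\lambda_n\le(m_++m_-+o(1))\varepsilon^{2N}$.

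Initially $|m_+-m_-|=1/2$. Adding a relay of the lighter sign gives the coefficient $m_++m_-+1/2$, which beats every other choice and preserves $|m_+-m_-|=1/2$. For small $\varepsilon$, the first $2N$ choices are therefore all relays. ∎

## V. Conclusions

In a sparse, robustly controllable network, a direction that is very hard to reach forces some actuator to have a large marginal gain in log determinant. Greedy maximization of that submodular metric therefore bounds both the worst-case and the average control energy. The resulting exponent is worst-case optimal up to a constant in the range of Proposition 2. For connected bounded-degree networks with random symmetric weights and self-weights and a fixed stability margin, no base set is needed. In that setting the exponent is within $O(\sqrt{\log n})$ of optimal, with high probability, for $k$ up to order $n/\log n$.

We do not know whether the factor $\sqrt{\log n}$ can be removed, or whether Theorem 2 extends to nonsymmetric weights. It is also open whether greedy maximization of $-\mathbf{tr}(W_S^{-1})$ itself has a comparable guarantee. All our statements assume exact arithmetic.
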